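\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcD}{\mathcal D}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcG}{\mathcal G}
\newcommand{\mcH}{\mathcal H}
\newcommand{\mcM}{\mathcal M}
\newcommand{\mcU}{\mathcal U}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\ett}{\mathbf 1}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Duality Gaps in Finite Horizon Robust Impulse Control with Concave Rewards and Related Randomized Controls}
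\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a robust impulse control problem with fixed costs has a worst case model. Nature adds a bounded drift to the driving Brownian motion and observes this noise, but not the impulses. For rewards that are Lipschitz functionals of the noise, we show that there is a saddle point in randomized impulse controls. Our main result is that ordinary controls fall short. It concerns additive impulses and smooth, concave, Lipschitz rewards. The terminal reward is strictly concave, has a maximum and a smooth recession function, and makes impulses at the horizon unprofitable. The drift is ambiguous in every direction, and either the uncontrolled state is a Brownian motion or nature's Hamiltonian has a Lipschitz gradient. We prove that the lower and upper values then agree if and only if no impulse can ever earn more than its cost. In all other cases one toss of a fair coin beats every ordinary control, however small the ambiguity is. The proof compares a nearly optimal control with the same control applied to a shifted noise.
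\end{abstract}

\section{Introduction}
In impulse control an operator pays a fixed cost each time she moves the state of a system. A control is a sequence $u=(\tau_1,\ldots,\tau_N;\beta_1,\ldots,\beta_N)$ of stopping times and impulses. In the robust version of the problem she distrusts the law of the driving Brownian motion $W$, and lets an adversary (nature) give it a drift $\alpha$ with values in a compact convex set $A$. With $F(u)$ denoting the total reward net of costs, the criterion is
\begin{align}\label{ekv:J}
J(u,\alpha):=\E^{\alpha}\Big[F(u)+\int_0^Tp(\alpha_t)dt\Big].
\end{align}
The case $p\equiv0$ contains the $\kappa$-ignorance of \cite{CE}, while a quadratic $p$ is an entropy penalty as in \cite{HSTW}.

Non-Markovian impulse control with additive impulses was solved in \cite{DHH}, and robust switching was studied in \cite{HZ,BCP}. Our starting point is the work of Perninge \cite{P21}. He solves robust impulse control problems for functional SDEs through a sequential system of reflected backward SDEs (BSDEs), with one equation for each history of interventions. The system yields the lower value
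\[
V_1:=\sup_u\inf_\alpha J(u,\alpha),
\]
an optimal control $u^*$ and nature's reply $\alpha^*$ to it. In \cite{P22} he shows, for bounded and uniformly continuous data, that the game has a value when nature uses strategies that react to the impulses.

Neither result tells whether there is a worst case \emph{model}, that is, a single drift process against which no control earns more than $V_1$. This requires $V_1$ to equal the upper value
\[
\bar V:=\inf_\alpha\sup_uJ(u,\alpha).
\]
The equality is what allows a robust policy to be read as a Bayesian one \cite{HSTW}, and it holds for optimal stopping under time consistent multiple priors \cite{Riedel,NZ}. The identity $V_1=\sup_uJ(u,\alpha^*)$ appears in the proof of the last theorem of \cite{P21}, but there $\alpha^*$ has to be recomputed for each $u$. We show that for impulse control the drift cannot in general be frozen. Our results are the following.
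\begin{itemize}
\item For rewards that are Lipschitz in the noise, $\bar V$ is the value of the game in randomized impulse controls, and this game has a saddle point. The best value $V_k$ of a uniform lottery between $k$ controls satisfies $0\leq\bar V-V_k\leq C/\sqrt k$ (Theorem~\ref{thm:minimax}).
\item Suppose that the data are smooth, that the terminal reward is strictly concave with a maximum, that interventions end before the horizon and that the drift is ambiguous in every direction. Suppose also that either the data depend only on the current value of $W$, or nature's Hamiltonian has a Lipschitz gradient. If the possible terminal displacements form a discrete set, as in switching, then $V_1=V_2$ forces the optimal displacement to be deterministic (Theorem~\ref{thm:discrete}).
\item The main result concerns the inventory problem of Assumption~\ref{ass:add}, where additive impulses come from an arbitrary compact set. The conditions on smoothness, terminal reward and ambiguity are as above. In addition the running reward is concave, terminal impulses are unprofitable, and the terminal reward has a smooth recession function. Then either no impulse can ever pay, or $V_1<V_2\leq\bar V$. In the latter case and in dimension one, $V_k<V_{2k}$ for every $k$ (Theorem~\ref{thm:main}).
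\end{itemize}
The inequality $V_1<V_2$ also has a meaning without randomization. The owner of two identical plants exposed to the same ambiguous noise should not operate them in the same way.

That a coin can hedge ambiguity goes back to Raiffa \cite{Raiffa}. The closest general result that we know is due to Delage, Kuhn and Wiesemann \cite{DKW}. For a broad class of ambiguity averse risk measures they construct a static problem in which randomization helps. Buckdahn's example of a differential game without a value in controls is given in \cite{PZ}, and a related effect is the gradual exercise of divisible options by a risk averse holder \cite{HH}. Our problems are not designed to produce a gap. It is caused by the fixed cost, and it occurs in every non-trivial member of a standard class.

We find the gap by comparing a nearly optimal control with its translates in Wiener space. Comparing an optimizer with its translates is a familiar way of proving regularity in the calculus of variations, see \cite{Sant}. Here it yields more regularity than an impulse control can have. The main difficulty is to bound the cost of a translation when the Hamiltonian has kinks.

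Section~\ref{sec:prel} fixes notation and recalls facts on BSDEs. Section~\ref{sec:rand} treats randomized controls. Section~\ref{sec:shift} contains the perturbation estimates, which rest on a discrete version of the sequential system of \cite{P21}. Additive impulses violate the growth condition imposed there, so we construct what we need directly. Section~\ref{sec:appl} proves the results on the gap.

\section{Preliminaries}\label{sec:prel}
Let $\Omega$ be the space of continuous paths $\omega:[0,T]\to\R^d$ with $\omega_0=0$, equipped with the supremum norm $\|\cdot\|$ and the Wiener measure $\Prob$. The canonical process is $W$ and $(\mcF_t)$ is its augmented filtration. We use the following notation.
\begin{itemize}
\item $U\subset\R^d$ is a non-empty compact set, and $S\in(0,T]$ is the last time at which one may intervene.
\item $\mcD$ is the set of finite sequences $v=(t_1,\ldots,t_n;b_1,\ldots,b_n)$ with $0\leq t_1\leq\cdots\leq t_n\leq S$ and $b_j\in U$. It is a disjoint union of compact sets indexed by the length $n(v)\geq0$. The part of $v$ with $t_j\leq t$ is $v(t)$.
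\item $\mcU$ is the set of maps $u:\Omega\to\mcD$ such that $u(t)$ is $\mcF_t$-measurable for all $t$ and $N:=n(u)$ is square integrable. We set $\tau_j:=T$ when $j>N$.
\item $A\subset\R^d$ is non-empty, compact and convex, $p:A\to\R$ is continuous and convex, and $\mcA$ is the set of progressively measurable processes with values in $A$. The Hamiltonian
\[
g(z):=\min_{\alpha\in A}\{\alpha\cdot z+p(\alpha)\}
\]
is concave and Lipschitz.
\item For a bounded progressively measurable $\alpha$, $\Q^\alpha$ is the Girsanov measure under which $W^\alpha:=W-\int_0^\cdot\alpha_sds$ is a Brownian motion. Its density process is $\mathcal E^\alpha$ and its expectation is $\E^\alpha$.
\item $o_t:=\sup_{s\geq t}|W_s-W_t|$, and $\osc_I\omega:=\sup_{s,s'\in I}|\omega_s-\omega_{s'}|$.
\item $\mcH$ is the set of Lipschitz paths $h\in\Omega$ that are constant on $[S,T]$. For a map $\xi$ on $\Omega$ we write $\xi^h(\omega):=\xi(\omega+h)$.
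\end{itemize}
The letters $C,c$ denote positive constants that may vary. If $\alpha,\alpha'$ are bounded, $q>1$, $\tau$ is a stopping time and $\xi\geq0$, then H\"older's inequality gives
\begin{align}\label{ekv:holder}
\E^\alpha[\xi|\mcF_\tau]\leq C\,\E^{\alpha'}[\xi^q|\mcF_\tau]^{1/q},
\end{align}
where $C$ depends only on $q$, $T$ and the bounds. A shift by $h\in\mcH$ preserves the null sets and the filtration, and
\begin{align}\label{ekv:shift}
\E^\alpha[\xi^h]=\E^{\alpha^{-h}+\dot h}[\xi],\qquad\Big(\int_0^TZ_t\cdot dW_t\Big)^h=\int_0^TZ^h_t\cdot(dW_t+\dot h_tdt).
\end{align}

The reward is a function $F:\mcD\times\Omega\to\R$, and $F(u)$ stands for $\omega\mapsto F(u(\omega),\omega)$.

\begin{defn}
A \emph{$k$-lottery} is a tuple $\bu=(u^1,\ldots,u^k)$ of elements of $\mcU$. Its reward is $F(\bu):=\frac1k\sum_iF(u^i)$. A \emph{randomized control} is a probability kernel $m$ from $\Omega$ to $\mcD$ such that $m(\{v:v(t)\in B\})$ is $\mcF_t$-measurable for all $t$ and Borel sets $B$, and $\E\int n(v)^2m(dv)<\infty$. Its reward is $F(m):=\int F(v)m(dv)$. The set of randomized controls is $\mcM$.
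\end{defn}

We extend \eqref{ekv:J} to these controls and set $V_k:=\sup_\bu\inf_{\alpha\in\mcA}J(\bu,\alpha)$, the supremum being over $k$-lotteries. Nature thus knows the lottery but not its outcome. Clearly $V_1\leq V_k\leq V_{2k}\leq\bar V$.

\subsection{Prior results on BSDEs}
We write $D$ for the Malliavin derivative and refer to \cite{Nualart} for its basic properties.

\begin{thm}[El Karoui, Peng and Quenez \cite{EPQ}]\label{thm:EPQ}
Let $f:\R^d\to\R$ be Lipschitz and $\xi\in L^2$. The BSDE
\[
Y_t=\xi+\int_t^Tf(Z_s)ds-\int_t^TZ_s\cdot dW_s
\]
has a unique square integrable solution, and $Y$ is non-decreasing in $\xi$ and $f$. Moreover:
\begin{enumerate}
\item[(i)] If $(Y',Z')$ corresponds to $\xi'$, then $|Y_t-Y_t'|^2+\E[\int_t^T|Z_s-Z'_s|^2ds|\mcF_t]\leq C\E[|\xi-\xi'|^2|\mcF_t]$, where $C$ depends only on $T$ and the Lipschitz constant.
\item[(ii)] If $f\in C^1$ and $\xi\in\mathbb D^{1,2}$ has a bounded derivative, then $Y$ and $Z$ are Malliavin differentiable. For $\theta\leq t$ we have $D_\theta Y_t=D_\theta\xi-\int_t^TD_\theta Z_s\,dW^{\nabla f(Z)}_s$, and $Z_t=D_tY_t$.
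\end{enumerate}
\end{thm}

For $\alpha\in\mcA$ the equation gives
\begin{align}\label{ekv:I}
I(\xi,\alpha):=\E^\alpha\Big[\xi+\int_0^Tp(\alpha_t)dt\Big]=Y_0+\E^\alpha\int_0^T\big(\alpha_t\cdot Z_t+p(\alpha_t)-f(Z_t)\big)dt.
\end{align}
When $f=g$ we write $\mcG(\xi):=Y_0$. Thus $\mcG(\xi)=\min_{\alpha\in\mcA}I(\xi,\alpha)$.

\section{Randomized impulse controls}\label{sec:rand}
In this section we identify the upper value by compactness and minimax arguments.

\begin{ass}\label{ass:F}
The reward $F$ is continuous in $v$, and there are $L,\delta>0$ such that
\[
|F(v,\omega)-F(v,\omega')|\leq L\|\omega-\omega'\|,\qquad-L(1+n(v))\leq F(v,0)\leq L-\delta n(v).
\]
\end{ass}

\begin{lem}\label{lem:sion}
If $\mathcal C\subset L^2$ is non-empty and convex, then $\sup_{\xi\in\mathcal C}\mcG(\xi)=\min_{\alpha\in\mcA}\sup_{\xi\in\mathcal C}I(\xi,\alpha)$.
\end{lem}

\noindent\emph{Proof.} Consider the bounded set of pairs $(\mathcal E^\alpha_T,c)\in L^2\times\R$ with $\alpha\in\mcA$ and $\E^\alpha\int_0^Tp(\alpha_t)dt\leq c\leq T\max|p|$. A convex combination $\mathcal E=s\mathcal E^\alpha+(1-s)\mathcal E^{\alpha'}$ is the density process of $\alpha'':=(s\mathcal E^\alpha\alpha+(1-s)\mathcal E^{\alpha'}\alpha')/\mathcal E\in\mcA$. Since $\mathcal Ep(\alpha'')\leq s\mathcal E^\alpha p(\alpha)+(1-s)\mathcal E^{\alpha'}p(\alpha')$, the set is convex.

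If $\mathcal E^{\alpha_n}_T$ converges in $L^2$, the limit is positive by Fatou's lemma applied to $1/\mathcal E^{\alpha_n}_T$. The processes $\mathcal E^{\alpha_n}$ and their integrands $\mathcal E^{\alpha_n}\alpha_n$ converge in $L^2(dt\otimes d\Prob)$. Hence $\alpha_n$ converges in measure to some $\alpha\in\mcA$, the limit is $\mathcal E^\alpha_T$, and the penalties converge. The set is therefore closed, and so weakly compact. Sion's theorem \cite{Sion}, applied to $\E[\mathcal E_T\xi]+c$, gives the claim.\qed\medskip

Fix a finite $1/n$-net in $U$. Let $\Pi_n\subset\mcD$ consist of the sequences of length at most $n$ with impulses in the net and times among $s_i:=i2^{-n}S$, $0\leq i\leq2^n$. Define $\pi_n:\mcD\to\Pi_n$ by keeping the first $n$ interventions, rounding the times up and rounding the impulses to the net. As $(\pi_nv)(t)$ is a function of $v(t)$, this map takes controls to controls. Dominated convergence gives
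\begin{align}\label{ekv:round}
F(\pi_nm)\to F(m)\quad\text{in }L^2,\qquad m\in\mcM.
\end{align}

As in Kuhn's theorem for extensive games, each $m$ carried by $\Pi_n$ is an average of $\Pi_n$-valued controls $u^r\in\mcU$. At time $s_i$, extend the current history $w$ to $w'$ with the $\mcF_{s_i}$-measurable probability $m(v(s_i)=w')/m(v(s_{i-1})=w)$, the denominator being one for $i=0$. If this is done with independent uniform variables $r=(r_i)$, then $m(\{v\})=\int\ett_{[u^r=v]}dr$.

\begin{lem}\label{lem:bmo}
If $\alpha\in\mcA$ and $u$ maximizes $J(\cdot,\alpha)$ among $\Pi_n$-valued controls, then $\E[F(u)^2+N^2]\leq C$, where $C$ does not depend on $n$ or $\alpha$.
\end{lem}

\noindent\emph{Proof.} Let $M_t:=\E^\alpha[F(u)|\mcF_t]$ and $\hat F_t:=\max\{F(v,W_{\cdot\wedge t}):v\in\Pi_n,\ v(t)=u(t)\}$. Then $F(u)\leq\hat F_t+Lo_t$. Changing to the maximizer at time $t$ cannot improve on $u$, so $M_t\geq\hat F_t-L\E^\alpha[o_t|\mcF_t]$. Hence
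\[
\E^\alpha\big[|M_T-M_t|\,\big|\mcF_t\big]=2\E^\alpha[(M_T-M_t)^+|\mcF_t]\leq4L\E^\alpha[o_t|\mcF_t]\leq C.
\]
The martingale $M$ is continuous, so it is bounded in BMO. Comparison with the empty control shows that $|M_0|\leq C$. The John--Nirenberg inequality now bounds $\E^\alpha[F(u)^4]$. We conclude by \eqref{ekv:holder} and $\delta N\leq L+L\|W\|-F(u)$.\qed

\begin{thm}\label{thm:minimax}
Under Assumption~\ref{ass:F} there are $m^*\in\mcM$ and $\alpha^*\in\mcA$ such that
\[
J(m,\alpha^*)\leq\bar V\leq J(m^*,\alpha)\qquad\text{for all }m\in\mcM,\ \alpha\in\mcA.
\]
Furthermore, $0\leq\bar V-V_k\leq C/\sqrt k$ for all $k\geq1$.
\end{thm}

\noindent\emph{Proof.} By \eqref{ekv:round} and the decomposition above, $\sup_{m\in\mcM}J(m,\alpha)=\sup_{u\in\mcU}J(u,\alpha)$. Lemma~\ref{lem:sion} therefore provides $\alpha^*$ and shows that $\sup_m\mcG(F(m))=\bar V$.

The randomized controls carried by $\Pi_n$ form a bounded, closed and convex subset of $L^2(\Omega;\R^{\Pi_n})$, on which $\mcG(F(\cdot))$ is weakly upper semicontinuous. Let $m_n$ be a maximizer. Then $\mcG(F(m_n))\to\bar V$ by \eqref{ekv:round}. Lemma~\ref{lem:sion} gives an $\alpha_n$ such that $J(u,\alpha_n)\leq\mcG(F(m_n))\leq J(m_n,\alpha_n)$ for all $\Pi_n$-valued $u$. So Lemma~\ref{lem:bmo} applies to almost every $u^r$ in the decomposition of $m_n$, and
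\begin{align}\label{ekv:second}
\E\int\big(F(v)^2+n(v)^2\big)m_n(dv)\leq C.
\end{align}
If $r^1,\ldots,r^k$ are drawn independently, the mean of $\|\frac1k\sum_iF(u^{r^i})-F(m_n)\|_{L^2}^2$ is at most $C/k$. Theorem~\ref{thm:EPQ}(i) gives $V_k\geq\mcG(F(m_n))-C/\sqrt k$, and the rate follows.

For $m^*$ we argue as for randomized stopping times \cite{BC}. By \eqref{ekv:second} the laws $\Prob(d\omega)m_n(\omega,dv)$ are tight. Along a subsequence they converge to a law $\Prob(d\omega)m^*(\omega,dv)$ under which $n(v)$ is square integrable. The measurability condition at time $t$ says that $(W_{\cdot\wedge t},v(t))$ is independent of the increments of $W$ after $t$. This passes to the limit when the limit law has a.s.\ no intervention at $t$, hence for all but countably many $t$. The remaining $t<T$ follow by approximation from the right. Thus $m^*\in\mcM$. Since $F$ is jointly continuous, \eqref{ekv:second} implies that $F(m_n)\to F(m^*)$ weakly in $L^2$. So $J(m^*,\alpha)=\lim J(m_n,\alpha)\geq\bar V$.\qed

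\section{Sequential systems of BSDEs under shifts of the noise}\label{sec:shift}
\subsection{Motivation}
Let $u$ be optimal and let $u^{\epsilon h}$ be the same rule applied to $W+\epsilon h$. On paths that barely reach the intervention region, one of the two controls intervenes and the other does not. These paths should have probability of order $\epsilon$. On them nature cannot play the worst drift against both controls, so a mixture should gain an amount of order $\epsilon$. On the other hand, optimality should make the cost of the shift of higher order. We now turn this heuristic into estimates.

\subsection{Assumptions}
The uncontrolled state and the reward are
\begin{align}
X_t&=x_0+W_t+\int_0^ta(s,W)ds,\label{ekv:X}\\
F(v)&=\int_0^T\Phi(t,W,v(t))dt+\psi(X_T+y(v))-\sum_{j=1}^{n(v)}\ell(t_j,b_j),\nonumber
\end{align}
where $y(v)\in\R^d$ is the terminal displacement caused by $v$.

\begin{ass}\label{ass:main}
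We have $S<T$ and:
\begin{enumerate}
\item[(i)] The Borel functions $a(t,\omega)$ and $\Phi(t,\omega,v)$ depend on $\omega$ only through $\omega|_{[0,t]}$. Their Fr\'echet derivatives in $\omega$ are bounded and Lipschitz, uniformly in $(t,v)$, and $a$ is bounded.
\item[(ii)] $\Phi$ and $y$ are continuous in $v$, $\Phi(t,0,v)\leq C$ and $|\Phi(t,0,v)|+|y(v)|\leq C(1+n(v))$. The cost $\ell$ is continuous and positive.
\item[(iii)] $\psi$ is strictly concave and has a maximizer $x_\psi$, and $\nabla\psi$ is bounded and Lipschitz.
\item[(iv)] The drift is ambiguous in every direction: $g(z)+g(-z)<2g(0)$ for all $z\neq0$.
\item[(v)] Either (a) $g$ has a Lipschitz gradient, or (b) $a\equiv0$ and $\Phi(t,\omega,v)$ depends on $\omega$ only through $\omega_t$.
\end{enumerate}
\end{ass}

For $p\equiv0$, (iv) says that $A$ has non-empty interior. If $A$ is a ball around the origin and $p$ is a positive multiple of $|\alpha|^2$, then both (iv) and (v)(a) hold. Assumption~\ref{ass:main} implies Assumption~\ref{ass:F} and is in force throughout this section. We set $L_\psi:=\sup|\nabla\psi|$ and choose $c_0>0$ with $\psi(x)\leq C-c_0|x|$. We also fix $k\geq1$.

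\subsection{An approximating sequence}
Let $g_n$ be the convolution of $g$ with a smooth symmetric probability density supported in $\{|z|\leq1/n\}$. Then $g_n$ is concave, $g-C/n\leq g_n\leq g$, and $\nabla g_n$ takes values in $A$. Let $\mcG_n(\xi)$ be the initial value of the BSDE with driver $g_n$. We have $\mcG-C/n\leq\mcG_n\leq\mcG$, and linearizing the driver gives
\begin{align}\label{ekv:lin}
\mcG_n(\xi')-\mcG_n(\xi)\geq\inf_{\alpha\in\mcA}\E^\alpha[\xi'-\xi].
\end{align}

\begin{lem}\label{lem:grid}
There is a maximizer $\bu_n$ of $\mcG_n(F(\cdot))$ among $k$-lotteries with $\Pi_n$-valued components, and $\mcG_n(F(\bu_n))\to V_k$. It can be chosen so that the solution $(Y,Z)$ with data $(g_n,F(\bu_n))$ satisfies
\begin{align}\label{ekv:adjoint}
Z_t=\E^{\hat\alpha}[\Lambda_t|\mcF_t],\qquad\text{where }\hat\alpha:=\nabla g_n(Z),\quad\Lambda_t:=D_tF(\bv)\big|_{\bv=\bu_n}.
\end{align}
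In particular $|Z|\leq L$. In case (b) we have $dZ_t=-f_tdt+\Gamma_tdW^{\hat\alpha}_t$, where $f$ is bounded uniformly in $n$ and the matrix $\Gamma_t$ is symmetric.
\end{lem}

\noindent\emph{Proof.} Put $s_{2^n+1}:=T$. For $i=2^n,\ldots,0$ and each $\bv\in\Pi_n^k$ with no intervention after $s_i$, solve
\[
Y^{\bv,i}_t=\xi^{\bv,i}+\int_t^{s_{i+1}}g_n(Z^{\bv,i}_s)ds-\int_t^{s_{i+1}}Z^{\bv,i}_s\cdot dW_s,\qquad t\in[s_i,s_{i+1}].
\]
Here $\xi^{\bv,2^n}:=F(\bv)$. For $i<2^n$, $\xi^{\bv,i}$ is the maximum of $Y^{\bv',i+1}_{s_{i+1}}$ over those $\bv'$ with $\bv'(s_i)=\bv$. Let $\bu_n$ start with a maximizer of $Y_0^{\bv,0}$ and select a maximizing $\bv'$ at each later grid time. Then $(Y,Z)$ is obtained by pasting along $\bu_n$, and optimality follows from comparison by backward induction. The convergence follows from \eqref{ekv:round}.

Since $F(\bv)$ is $L$-Lipschitz, $|D_tF(\bv)|\leq L$. By the local property of $D$, we have $D\xi^{\bv,i}=DY^{\bv',i+1}_{s_{i+1}}$ on the event where $\bv'$ is a maximizer. Theorem~\ref{thm:EPQ}(ii) therefore applies on each interval, and the tower property gives \eqref{ekv:adjoint}.

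In case (b), $\Lambda_t=\Lambda_T+\int_t^Tf_sds$, where $f_s$ is the average of the gradients $\nabla_x\Phi(s,W_s,u_n^j(s))$, $j\leq k$. So $Z+\int_0^\cdot f_sds$ is a $\Q^{\hat\alpha}$-martingale, which defines $\Gamma$. By backward induction, $Y^{\bv,i}_t$ is the running reward accumulated up to $t$ plus $w(t,W_t)$, for a deterministic function $w$. Hence $Z^{\bv,i}_t=\nabla w(t,W_t)$, and $D_\theta Y^{\bv,i}_t=Z^{\bv,i}_t+\int_\theta^tf_sds$ on $\{\bu_n(s_i)=\bv\}$. Theorem~\ref{thm:EPQ}(ii) then identifies $\Gamma_t$ with $D_\theta Z^{\bv,i}_t$, $\theta<t$. This is the weak Hessian of $w(t,\cdot)$ at $W_t$, so it is symmetric.\qed\medskip

Along any sequence of $k$-lotteries for which $\mcG(F(\cdot))$ is bounded below, the numbers of interventions are bounded in probability. Indeed, $\mcG\leq I(\cdot,\alpha)$ for a fixed $\alpha$, and $F(u)\leq L+L\|W\|-\delta N$.

\subsection{The cost of a shift}
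Let $(Y,Z)$ be as in Lemma~\ref{lem:grid}. For $\alpha\in\mcA$ define nature's regret
\[
\rho^\alpha_t(z):=\alpha_t\cdot z+p(\alpha_t)-g_n(z)\geq0.
\]

\begin{prop}\label{prop:cost}
Let $\gamma:=1/(4d+4)$ and $h\in\mcH$. There is a $C$ such that for all $n$, $\epsilon\in(0,1]$ and $\alpha\in\mcA$,
\[
J(\bu_n^{\epsilon h},\alpha)\geq Y_0+\frac12\E^\alpha\int_0^T\rho_t^\alpha(Z^{\epsilon h}_t)dt-C\epsilon^{1+\gamma}.
\]
\end{prop}

\noindent\emph{Proof.} The variable $B:=\int_0^T\dot h_t\cdot(Z_t-\Lambda_t)dt$ is bounded, and $\E^{\hat\alpha}[B]=0$ by \eqref{ekv:adjoint}. Hence $B=\int_0^TK_t\cdot dW^{\hat\alpha}_t$ for some $K$. By the Burkholder--Davis--Gundy inequality and \eqref{ekv:holder}, the moments of $\int_0^T|K_t|^2dt$ under $\Q^{\alpha'}$ are bounded uniformly in $n$ and in drifts $\alpha'$ with a given bound. In case (b) the same holds for $\Gamma$.

The reward $F(\bu_n^{\epsilon h})$ is the shift by $\epsilon h$ of
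\[
F(\bu_n,W-\epsilon h)=F(\bu_n)-\epsilon\int_0^T\dot h_t\cdot\Lambda_tdt+O(\epsilon^2).
\]
Inserting the BSDE and using \eqref{ekv:shift} gives
\[
F(\bu_n^{\epsilon h})=Y_0-\int_0^Tg_n(Z^{\epsilon h}_t)dt+\int_0^TZ^{\epsilon h}_t\cdot dW_t+\epsilon B^{\epsilon h}+O(\epsilon^2).
\]
Since $B^{\epsilon h}=\int_0^TK_t^{\epsilon h}\cdot\big(dW^\alpha_t+(\alpha_t+\epsilon\dot h_t-\nabla g_n(Z_t^{\epsilon h}))dt\big)$, we obtain
\begin{align}\label{ekv:expand}
J(\bu_n^{\epsilon h},\alpha)=Y_0+\E^\alpha\int_0^T\Big(\rho_t^\alpha(Z_t^{\epsilon h})+\epsilon K_t^{\epsilon h}\cdot\big(\alpha_t-\nabla g_n(Z_t^{\epsilon h})\big)\Big)dt+O(\epsilon^2).
\end{align}

We absorb the term of order $\epsilon$ into half of the regret. Let $\chi:=-g_n$ and $\Theta(z,e):=\chi(z+e)+\chi(z-e)-2\chi(z)\geq0$. The inequality $\rho^\alpha_t(z+e)\geq0$ and concavity give
\[
\rho^\alpha_t(z)+e\cdot(\alpha_t-\nabla g_n(z))\geq g_n(z+e)-g_n(z)-e\cdot\nabla g_n(z)\geq-\Theta(z,e).
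\]
Use half of this inequality in \eqref{ekv:expand}, with $e=2\epsilon K_t^{\epsilon h}$. By \eqref{ekv:shift} it remains to show, for the bounded drift $\alpha':=\alpha^{-\epsilon h}+\epsilon\dot h$, that
\begin{align}\label{ekv:Theta}
\E^{\alpha'}\int_0^T\Theta(Z_t,2\epsilon K_t)dt\leq C\epsilon^{1+\gamma}.
\end{align}
In case (a) this is immediate, since $\Theta(z,e)\leq C|e|^2$.

In case (b) we have $Z_t-\Lambda_t=-\int_t^T\Gamma_sdW^{\hat\alpha}_s$. Integration by parts and symmetry give $K_t=-\Gamma_th_t$. The perturbation $2\epsilon K$ thus points in a direction in which $Z$ diffuses, and It\^o's formula controls the curvature of $\chi$ in such directions.

Let $\chi_\mu$ be the convolution of $\chi$ with the centred Gaussian density $\varphi_\mu$ of covariance $\mu^2I$. Take $0<\mu\leq\eta$ and set $H:=\nabla^2\chi_{2\eta}$. As $\chi$ is convex and Lipschitz uniformly in $n$, we have $|\chi-\chi_\mu|\leq C\mu$ and $0\leq H\leq(C/\eta)I$. For $|x|\leq\eta$ we have $\varphi_\mu(\cdot+x)\leq C(\eta/\mu)^d\varphi_{2\eta}$, and hence $\nabla^2\chi_\mu(z+x)\leq C(\eta/\mu)^dH(z)$. If $0<|e|\leq\eta$ and $\hat e:=e/|e|$, convexity now gives
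\[
\Theta(z,e)\leq\frac{|e|}\eta\Theta(z,\eta\hat e)\leq\frac{C|e|}\eta\Big(\mu+\eta^2(\eta/\mu)^d\,\hat e^\top H(z)\hat e\Big).
\]
Here $|e|\,\hat e^\top H\hat e\leq C\eta^{-1/2}(e^\top He)^{1/2}$. If $|e|>\eta$, then $\Theta(z,e)\leq C|e|^2/\eta$. So for all $z$ and $e$,
\begin{align}\label{ekv:pointwise}
\Theta(z,e)\leq C\Big(\frac{|e|^2}\eta+\frac\mu\eta|e|+\eta^{1/2}(\eta/\mu)^d(e^\top H(z)e)^{1/2}\Big).
\end{align}
Apply It\^o's formula to $\chi_{2\eta}(Z_t)$ under $\Q^{\alpha'}$. Both $Z$ and $\nabla\chi_{2\eta}$ are bounded, and the drift $-f+\Gamma(\alpha'-\hat\alpha)$ of $Z$ is bounded in $L^1$. Therefore
\[
\E^{\alpha'}\int_0^TK_t^\top H(Z_t)K_tdt\leq\|h\|^2\,\E^{\alpha'}\int_0^T\operatorname{tr}(\Gamma_tH(Z_t)\Gamma_t)dt\leq C,
\]
uniformly in $\eta$ and $n$. By \eqref{ekv:pointwise}, the left side of \eqref{ekv:Theta} is at most $C(\epsilon^2/\eta+\epsilon\mu/\eta+\epsilon\eta^{1/2}(\eta/\mu)^d)$. Choose $\eta=\epsilon^{1/2}$ and $\mu=\eta\epsilon^\gamma$, and note that $\frac14-d\gamma=\gamma$.\qed

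\subsection{The gain from mixing}
Define the non-negative Lipschitz function
\[
\Delta(z,\tilde z):=2g\Big(\frac{z+\tilde z}2\Big)-g(z)-g(\tilde z).
\]
Whether $\rho^\alpha$ is defined with $g_n$ or with $g$, the definition of $g$ gives
\begin{align}\label{ekv:Delta}
\rho^\alpha_t(z)+\rho^\alpha_t(\tilde z)\geq\Delta(z,\tilde z).
\end{align}
For a $k$-lottery $\bu$ let $\Psi(x):=\frac1k\sum_i\psi(x+y(u^i))$, and let $x_\Psi$ be its maximizer. If $\tilde\Psi$ corresponds to a second $k$-lottery $\tilde\bu$, we define the $\mcF_S$-measurable event
\[
E_R(\bu,\tilde\bu):=\Big\{|X_S|\leq R,\ \max_i|y(u^i)|\leq R,\ |\nabla\tilde\Psi(x_\Psi)|\geq1/R\Big\}.
\]

\begin{rem}\label{rem:sep}
Suppose that $\max_i|y(u^i)|\leq R_0$ and $\max_i|y(\tilde u^i)-y(u^i)|\geq r>0$. In two cases $|\nabla\tilde\Psi(x_\Psi)|$ is then bounded below by a positive constant depending only on $\psi,k,R_0,r$. If $k=1$, it equals $|\nabla\psi(x_\psi+y(\tilde u)-y(u))|$, and concavity gives the bound. If $d=1$ and the non-zero differences $y(\tilde u^i)-y(u^i)$ have a common sign, the bound follows from $\nabla\Psi(x_\Psi)=0$ and the strict monotonicity of $\nabla\psi$.
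\end{rem}

\begin{lem}\label{lem:gain}
For each $R\geq1$ there are $c,\epsilon_0>0$ with the following property. Let $\bu,\tilde\bu$ be $k$-lotteries, and let $Z,\tilde Z$ belong to the BSDEs with terminal values $F(\bu),F(\tilde\bu)$ and driver $g$ or $g_n$. Then, for $\alpha\in\mcA$ and $h\in\mcH$ with $\|h\|\leq\epsilon_0$,
\[
\E^\alpha\int_0^T\Delta(Z_t,\tilde Z^h_t)dt\geq c\,\Q^\alpha\big(E_R(\bu,\tilde\bu^h)\big).
\]
\end{lem}

\noindent\emph{Proof.} Let $\tilde\Psi$ correspond to $\tilde\bu^h$, and work on $E:=E_R(\bu,\tilde\bu^h)$. We first find a state at which $\Psi$ and $\tilde\Psi$ have opposite gradients. Put $s:=c_0/(2L_\psi)$. We have $\Psi(x)-\Psi(0)\leq C-c_0|x|$ and $s(\tilde\Psi(x)-\tilde\Psi(0))\leq c_0|x|/2$. So $\Psi+s\tilde\Psi$ has a unique maximizer $\hat x$, which is $\mcF_S$-measurable, and $|\hat x|+|x_\Psi|\leq C$. With $z:=\nabla\tilde\Psi(\hat x)$ we have $\nabla\Psi(\hat x)=-sz$.

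If $|\hat x-x_\Psi|\leq1/(2R\operatorname{Lip}(\nabla\psi))$, then $|z|\geq1/(2R)$. Otherwise $(\nabla\Psi(\hat x)-\nabla\Psi(x_\Psi))\cdot(x_\Psi-\hat x)\geq c$, by strict concavity of $\psi$ and compactness. In both cases $c\leq|z|\leq L_\psi$. If $\Delta(-sz,z)$ were zero, $g$ would be affine on a segment with $0$ in its interior, contrary to Assumption~\ref{ass:main}(iv). By compactness and Lipschitz continuity there are thus constants $c_1,r>0$ such that
\begin{align}\label{ekv:opp}
\Delta(\nabla\Psi(x),\nabla\tilde\Psi(\tilde x))\geq2c_1\quad\text{whenever }|x-\hat x|\vee|\tilde x-\hat x|\leq2r.
\end{align}

Next let $t=T-\sigma>S$. Taylor's formula gives
\[
\big|F(\bu)-F(\bu,W_{\cdot\wedge t})-\nabla\Psi(X_t)\cdot(W_T-W_t)\big|\leq C(\sigma+o_t^2).
\]
The variable $F(\bu,W_{\cdot\wedge t})$ is $\mcF_t$-measurable. So the BSDE whose terminal value is the sum of the two subtracted terms has $Z$-component $\nabla\Psi(X_t)$ on $[t,T]$. Theorem~\ref{thm:EPQ}(i) yields
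\[
\E\Big[\int_t^T|Z_{s'}-\nabla\Psi(X_t)|^2ds'\Big|\mcF_t\Big]\leq C\sigma^2.
\]
As $h$ is constant after $S$, the shift commutes with $\E[\cdot|\mcF_t]$. The same bound therefore holds for $\tilde Z^h-\nabla\tilde\Psi(X^h_t)$. Choose $\epsilon_0$ so that $|X_t^h-X_t|\leq r$. By \eqref{ekv:opp} and \eqref{ekv:holder}, on $E\cap\{|X_t-\hat x|\leq r\}$ we get
\[
\E^\alpha\Big[\int_t^T\Delta(Z_{s'},\tilde Z^h_{s'})ds'\Big|\mcF_t\Big]\geq2c_1\sigma-C\sigma^{3/2}\geq c_1\sigma
\]
for a fixed small $\sigma$. Finally, $X$ is a Brownian motion under $\Q^{-a}$, so \eqref{ekv:holder} gives $\Q^\alpha(|X_t-\hat x|\leq r\,|\mcF_S)\geq c$ on $E$.\qed\medskip

If an additional coin toss is of no use, the terminal displacement can therefore not jump along a segment in path space.

\begin{prop}\label{prop:nojump}
Suppose that $V_{2k}=V_k$. Then, for all $h_0,h\in\mcH$ and $R\geq1$,
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\sum_{j=0}^{M-1}\Prob\Big(W+h_0+\tfrac jMh\in E_R(\bu_n,\bu_n^{h/M})\Big)=0.
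\]
\end{prop}

\noindent\emph{Proof.} Let $\epsilon:=1/M$ be small and $E:=E_R(\bu_n,\bu_n^{\epsilon h})$. By \eqref{ekv:I}, Proposition~\ref{prop:cost}, \eqref{ekv:Delta} and Lemma~\ref{lem:gain}, the $2k$-lottery $(\bu_n,\bu_n^{\epsilon h})$ satisfies
\[
V_{2k}\geq\inf_{\alpha\in\mcA}J\big((\bu_n,\bu_n^{\epsilon h}),\alpha\big)\geq Y_0+\frac c4\inf_{\alpha\in\mcA}\Q^\alpha(E)-C\epsilon^{1+\gamma}.
\]
Since $Y_0\to V_k=V_{2k}$, \eqref{ekv:holder} gives $\limsup_n\Prob(E)\leq C\epsilon^{(1+\gamma)/q}$ for any $q>1$. By \eqref{ekv:shift} and \eqref{ekv:holder}, each term of the sum is at most $C\Prob(E)^{1/q}$. Now take $q^2<1+\gamma$.\qed

\section{Application to robust impulse control}\label{sec:appl}
\subsection{Discrete displacements}
The first application covers switching between finitely many modes, where $y(v)$ is determined by the last mode. It also covers additive impulses from a lattice.

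\begin{thm}\label{thm:discrete}
Let Assumption~\ref{ass:main} hold, and suppose that $y(\mcD)$ has finitely many points in each bounded set. If $V_1=V_2$, there is a $y_0\in\R^d$ such that $\Prob(y(u_n)=y_0)\to1$ for every sequence in $\mcU$ with $\inf_\alpha J(u_n,\alpha)\to V_1$. In particular, if $y(u^*)$ is not a.s.\ constant for some optimal $u^*\in\mcU$, then $V_1<V_2\leq\bar V$.
\end{thm}

\noindent\emph{Proof.} Take $k=1$. For $u,\tilde u\in\mcU$, \eqref{ekv:I}, \eqref{ekv:Delta} and Lemma~\ref{lem:gain} with $h=0$ give
\[
2V_2\geq\mcG(F(u))+\mcG(F(\tilde u))+c\inf_{\alpha\in\mcA}\Q^\alpha(E_R(u,\tilde u)).
\]
Along a maximizing sequence, $\Prob(E_R(u_n,u_{n'}))$ thus tends to zero for each $R$ as $n,n'\to\infty$. Since $y(u_n)$ is bounded in probability, Remark~\ref{rem:sep} shows that it is Cauchy in probability. Merging two sequences shows that the limit $y^*$ is the same for all of them. It takes values in $y(\mcD)$, so it has an atom $y_0$.

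Consider the maximizing sequence $\bu_n$ of Lemma~\ref{lem:grid}, and fix $h\in\mcH$ and $R_0$. Suppose that $\|W\|\leq R_0$, $y(\bu_n)=y_0$ and $y(\bu_n^h)\neq y_0$. For each $M$ there is then a $j<M$ such that the displacement is $y_0$ at $W+\frac jMh$ but not at $W+\frac{j+1}Mh$. Hence $W+\frac jMh\in E_R(\bu_n,\bu_n^{h/M})$, with $R$ independent of $n$ and $M$. By Proposition~\ref{prop:nojump} the probability of the supposed event tends to zero.

Using this for $h$ and $-h$, we see that $\{y^*=y_0\}\in\mcF_S$ is a.s.\ invariant under all shifts in $\mcH$. By the Cameron--Martin formula its centred indicator is orthogonal to all $\mathcal E^{\dot h}_S$, $h\in\mcH$. These are total in $L^2(\mcF_S)$, so the event has probability one.\qed

\subsection{Additive impulses and some preliminary estimates}
We now allow interventions on all of $[0,T]$ and let $U$ be any non-empty compact set. With $X$ as in \eqref{ekv:X}, put $y(v):=\sum_jb_j$, $X^v_t:=X_t+y(v(t))$ and
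\[
F(v)=\int_0^T\phi(X^v_t)dt+\psi(X^v_T)-\sum_{j=1}^{n(v)}\ell(b_j).
\]
For a concave Lipschitz function $\phi$, let $\phi^\infty(b):=\sup_x\{\phi(x+b)-\phi(x)\}$ be the largest increase that the impulse $b$ can produce. This is the recession function of $-\phi$ evaluated at $-b$.

\begin{ass}\label{ass:add}
The functions $a$, $\psi$ and $g$ are as in (i), (iii) and (iv) of Assumption~\ref{ass:main}, and:
\begin{enumerate}
\item[(i)] Either $a\equiv0$ or $g$ has a Lipschitz gradient.
\item[(ii)] $\phi$ is concave and bounded above, and $\nabla\phi$ is bounded and Lipschitz.
\item[(iii)] $\ell$ is continuous and $\ell(b)>\psi^\infty(b)$ for all $b\in U$.
\item[(iv)] $\psi^\infty$ is differentiable on $\R^d\setminus\{0\}$.
\end{enumerate}
\end{ass}

Condition (iii) is a strict form of the usual requirement that impulses at the horizon do not pay. Condition (iv) holds automatically when $d=1$ or $\psi$ is radial. The most that an impulse at time $t$ can earn, net of its cost, is
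\[
\lambda(t):=\max_{b\in U}\big\{(T-t)\phi^\infty(b)+\psi^\infty(b)-\ell(b)\big\}.
\]
As $\phi$ is bounded above, $\phi^\infty\geq0$. So $\lambda$ is continuous and non-increasing, and $\lambda(T)<0$.

We recall some facts from convex analysis \cite[Sections 8, 13 and 23--25]{Rock}. The increments $\phi(x-rb+b)-\phi(x-rb)$ increase to $\phi^\infty(b)$ as $r\to\infty$, locally uniformly in $x$, and likewise for $\psi$. The function $\psi^\infty$ is the support function of the compact convex set $\mathcal K:=\overline{\nabla\psi(\R^d)}$, and $\psi^\infty(b)\geq c_0|b|$. By (iv), $\nu(b):=\nabla\psi^\infty(b)$ is the only maximizer of $z\mapsto z\cdot b$ on $\mathcal K$ when $b\neq0$. Compactness then gives, for each $\epsilon>0$, an $\epsilon'>0$ such that
\begin{align}\label{ekv:exposed}
z\in\mathcal K,\ b\neq0,\ z\cdot b\geq\psi^\infty(b)-\epsilon'|b|\quad\Longrightarrow\quad|z-\nu(b)|\leq\epsilon.
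\end{align}
By strict concavity, $\nabla\psi(x)\cdot b<\psi^\infty(b)$ for $b\neq0$. So on bounded sets $\nabla\psi$ keeps a positive distance from the range of $\nu$.

Deleting the intervention $(t_j,b_j)$ from $v$ increases $F(v)$ by at least
\begin{align}\label{ekv:delete}
e(b_j,X^v_T)-\lambda(t_j),\qquad\text{where }e(b,x):=\int_0^1\big(\psi^\infty(b)-b\cdot\nabla\psi(x-sb)\big)ds\geq0.
\end{align}
For the rest of this subsection assume $\lambda(0)>0$, and let $S\in(0,T)$ be the first zero of $\lambda$. By \eqref{ekv:delete}, forbidding interventions after $S$ changes neither $V_k$ nor $\bar V$. With this $S$, Assumption~\ref{ass:main} holds, and we let $\bu_n$ be the lotteries of Lemma~\ref{lem:grid}. The next lemma shows that their last interventions occur far from the origin and increase $\psi$.

\begin{lem}\label{lem:late}
There is a $b_0>0$ such that, for each $R>0$, the following holds for all $t<S$ close enough to $S$ and all $n$. Almost surely, every intervention $(\tau,\beta)$ with $\tau>t$ of a component of $\bu_n$, and the state $x$ to which it leads, satisfy
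\[
|\beta|\geq b_0,\qquad|x|>R,\qquad\beta\cdot\nabla\psi(x)\geq c_0b_0/2.
\]
\end{lem}

\noindent\emph{Proof.} Let $u$ be a component of $\bu_n$. Deleting its $j$th intervention on an event $E\in\mcF_{\tau_j}$ gives another $\Pi_n$-valued control. If $\Prob(E)>0$, then by \eqref{ekv:lin}, \eqref{ekv:holder} and optimality, the $\Q^\alpha$-conditional mean of the increase in $F(u)$ cannot exceed a fixed positive constant on $E$ for all $\alpha\in\mcA$. The increase is at least $\min\ell-C|\beta_j|$, which gives $b_0$.

Let $\epsilon>0$ be small. Suppose that $b\in U$, $|b|\geq b_0$ and $|\nabla\psi(x)-\nu(b)|>\epsilon$. The integrand defining $e(b,x)$ is non-negative and uniformly Lipschitz in $s$, and by \eqref{ekv:exposed} it is at least $\epsilon'b_0$ at $s=0$. So $e(b,x)\geq e_0$ for a constant $e_0=e_0(\epsilon)>0$. We claim that, for $t$ close to $S$,
\begin{align}\label{ekv:conc}
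\Prob\big(|\nabla\psi(X^u_T)-\nu(\beta_j)|>\epsilon\,\big|\mcF_{\tau_j}\big)\leq\epsilon\quad\text{on }\{j\leq N,\ \tau_j>t\}.
\end{align}
Indeed, where this fails, \eqref{ekv:delete} and \eqref{ekv:holder} show that deletion gains at least $ce_0\epsilon^2-\lambda(t)$ in conditional mean, and $\lambda(t)\to0$ as $t\uparrow S$.

Fix $j$ and work on $\{j\leq N,\ \tau_j>t\}$. Let $l$ be the first index in $(j,N]$ with $|\nu(\beta_l)-\nu(\beta_j)|>2\epsilon$. If it exists, then by \eqref{ekv:conc} at $\tau_l$ we have $|\nabla\psi(X^u_T)-\nu(\beta_j)|>\epsilon$ with $\mcF_{\tau_l}$-conditional probability at least $1-\epsilon$. By \eqref{ekv:conc} at $\tau_j$, such an index thus exists with conditional probability at most $\epsilon/(1-\epsilon)\leq2\epsilon$. Put $z:=\nabla\psi(X_T^u)$. Outside an event of $\mcF_{\tau_j}$-conditional probability at most $3\epsilon$, we therefore have
\[
|z-\nu(\beta_j)|\leq\epsilon\quad\text{and}\quad|z-\nu(\beta_l)|\leq3\epsilon\text{ for all }j<l\leq N.
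\]
In that case $\zeta:=\sum_{l>j}\beta_l$ satisfies
\[
z\cdot\zeta\geq\sum_{l>j}\big(\psi^\infty(\beta_l)-3\epsilon|\beta_l|\big)\geq\frac{c_0}2\sum_{l>j}|\beta_l|.
\]
Hence $\sum_{l>j}|\beta_l|\leq C|\zeta|$, and subadditivity gives $z\cdot\zeta\geq\psi^\infty(\zeta)-C\epsilon|\zeta|$. By concavity, $z':=\nabla\psi(X^u_T-\zeta)$ satisfies $z'\cdot\zeta\geq z\cdot\zeta$. So either $\zeta=0$ and $z'=z$, or \eqref{ekv:exposed} places both $z$ and $z'$ near $\nu(\zeta)$. In both cases $|z'-\nu(\beta_j)|\leq\varpi(\epsilon)$, where $\varpi$ is deterministic and $\varpi(0+)=0$.

Now $X^u_T-\zeta=x+X_T-X_{\tau_j}$, where $x=X_{\tau_j}+\beta_1+\cdots+\beta_j$. Given $r>0$, the event $\{|X_T-X_{\tau_j}|\leq r\}$ has conditional probability at least some constant $p_r>0$. Choose $\epsilon$ with $3\epsilon<p_r$ and $\varpi(\epsilon)\leq r$. Then $|\nabla\psi(x)-\nu(\beta_j)|\leq Cr$ with positive conditional probability. As this inequality is $\mcF_{\tau_j}$-measurable, it holds a.s. For small $r$ it implies $|x|>R$ and $\beta_j\cdot\nabla\psi(x)\geq c_0|\beta_j|/2$.\qed

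\subsection{The duality gap}
\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:add} hold.
\begin{enumerate}
\item[(i)] If $\lambda(0)\leq0$, then never intervening is optimal against every $\alpha\in\mcA$, and $V_1=\bar V$.
\item[(ii)] If $\lambda(0)>0$, then $V_1<V_2\leq\bar V$. In particular,
\[
\sup_{u\in\mcU}\inf_{\alpha\in\mcA}J(u,\alpha)<\inf_{\alpha\in\mcA}\sup_{u\in\mcU}J(u,\alpha).
\]
If moreover $d=1$, then $V_k<V_{2k}\leq\bar V$ for every $k\geq1$.
\end{enumerate}
\end{thm}

\noindent\emph{Proof.} If $\lambda(0)\leq0$, then \eqref{ekv:delete} gives $F(v)\leq F(\emptyset)$ on every path, and (i) follows. For (ii), suppose that $V_{2k}=V_k$, where $k=1$ or $d=1$. We show that the state can be moved arbitrarily far without provoking an intervention, and that this contradicts the near optimality of $\bu_n$.

\medskip\noindent\emph{Step 1: Choice of constants.} Pick $b_*\in U$ with $(T-S)\phi^\infty(b_*)+\psi^\infty(b_*)=\ell(b_*)$. Then $\phi^\infty(b_*)>0$. Choose $R_0$ such that
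\[
G_n^0:=\big\{|X_t|+\max_i|y(u^i_n(t))|\leq R_0\big\}
\]
has probability at least $1/2$ for all $n$ and $t$. Put $c_1:=c_0b_0/2$, take $\eta\in(0,1)$ with $18L_\psi\eta\leq c_1$, and let $R:=R_0+3+\max_{b\in U}|b|+|x_\psi|$. Let $C_1$ bound the absolute change in $F(v)$ caused by adding one impulse $b_*$.

For $t<S$ put $t_1:=(t+S)/2$, $c_2:=(S-t_1)\phi^\infty(b_*)/4$ and $O:=\{\osc_{[t_1,S]}W\leq\eta/2\}$. Fix $t$ so close to $S$ that Lemma~\ref{lem:late} applies with $R$, that $(S-t)\sup|a|\leq\eta$, and that
\begin{align}\label{ekv:exit}
2C_1\Q^\alpha(O^c|\mcF_{t_1})\leq c_2\quad\text{for all }\alpha\in\mcA.
\end{align}
This is possible since the probability is $O((S-t_1)^2)$.

Let $m$ be an integer, to be chosen in Step 3, and divide $[t,t_1]$ into $m$ equal intervals $[r_{l-1},r_l]$. Let $h^l\in\mcH$ vanish before $r_{l-1}$, equal $-\eta b_*/|b_*|$ after $r_l$ and be affine in between. Put $\bar h^l:=h^1+\cdots+h^l$ and $G_n:=G^0_n\cap\{\osc_{[t,S]}W\leq\eta\}$. We call a path \emph{quiet} if no component of $\bu_n$ intervenes on it after $t$.

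\medskip\noindent\emph{Step 2: The shifted paths stay quiet.} We prove by induction on $l=0,\ldots,m$ that
\begin{align}\label{ekv:quiet}
\lim_{n\to\infty}\Prob\big(G_n\cap\{W+\bar h^l\text{ is not quiet}\}\big)=0.
\end{align}
Only countably many shifts occur, so the a.s.\ statements above may be used on all shifted paths. On $G_n$, a first intervention after $t$ would lead to a state of norm at most $R$. Lemma~\ref{lem:late} excludes this, which settles the case $l=0$.

Let $\omega\in G_n$ be such that $\omega+\bar h^{l-1}$ is quiet, and put $\omega^j:=\omega+\bar h^{l-1}+\frac jMh^l$ for $0\leq j\leq M$. These paths agree on $[0,r_{l-1}]$, so none has an intervention in $(t,r_{l-1}]$. Moreover, $\osc_{[r_{l-1},S]}X(\omega^j)\leq3\eta$.

Suppose that a component makes $N'\geq1$ interventions after $t$ on $\omega^j$, with sum $\zeta$. By concavity and Lemma~\ref{lem:late}, each of them raises the value of $\psi$ at the state by at least $c_1$. On each of the $N'+1$ intervals into which they divide $[r_{l-1},S]$, this value falls by at most $3L_\psi\eta$. Hence
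\[
L_\psi(|\zeta|+3\eta)\geq N'c_1-3(N'+1)L_\psi\eta,
\]
and so $|\zeta|\geq c_1/(2L_\psi)$.

When $d=1$, all these impulses have the sign of $b_*$. To see this, say that $b_*>0$, so that the shifts are non-positive. The first intervention leads to a state $x\leq R$. By Lemma~\ref{lem:late} we get $x<-R$, so $\nabla\psi(x)>0$ and the impulse is positive. The next one leads to a state at most $-R+3\eta+\max_U|b|\leq R$, and the argument repeats.

If $\omega^M$ is not quiet, there is a $j<M$ such that $\omega^j$ is quiet and $\omega^{j+1}$ is not. On $\omega^j$ the displacements are bounded by $R_0$, and $|X_S|\leq R_0+m\eta+2$. By Remark~\ref{rem:sep}, $\omega^j\in E_{R'}(\bu_n,\bu_n^{h^l/M})$ for an $R'$ independent of $n$ and $M$. Proposition~\ref{prop:nojump} now completes the induction.

\medskip\noindent\emph{Step 3: An extra impulse pays.} Put $h:=\bar h^m$ and
\[
B_n:=G_n^0\cap\{\osc_{[t,t_1]}(W-h)\leq\eta/2\}\in\mcF_{t_1}.
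\]
By independence, $\inf_n\Prob(B_n)>0$. On $B_n\cap O$ we have $W-h\in G_n$. So \eqref{ekv:quiet}, \eqref{ekv:shift} and \eqref{ekv:holder} give
\begin{align}\label{ekv:bad}
\sup_{\alpha\in\mcA}\Q^\alpha\big(B_n\cap O\cap\{W\text{ is not quiet}\}\big)\to0.
\end{align}
Let $\bu_n'$ be obtained from $\bu_n$ by letting the first component $u$ make the additional intervention $(t_1,b_*)$ on $B_n$. Then $F(\bu_n')-F(\bu_n)=\ett_{B_n}\xi/k$, where
\[
\xi:=\int_{t_1}^T\big(\phi(X^u_s+b_*)-\phi(X^u_s)\big)ds+\psi(X^u_T+b_*)-\psi(X^u_T)-\ell(b_*).
\]
Let $\xi^0$ be the same expression with $X_s+y(u(t))$ in place of $X^u_s$. Both are bounded by $C_1$, and they agree on quiet paths. On $B_n$ and for $s\geq t_1$, the point $X_s+y(u(t))$ lies within $R_0+2+|X_s-X_{t_1}|$ of $-m\eta b_*/|b_*|$. Hence, as $m\to\infty$,
\[
\E^\alpha[\xi^0|\mcF_{t_1}]\to(T-t_1)\phi^\infty(b_*)+\psi^\infty(b_*)-\ell(b_*)=4c_2,
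\]
uniformly on $B_n$ and in $n$ and $\alpha$. Fix $m$ so that the left side is at least $3c_2$. With \eqref{ekv:exit} we obtain
\[
\E^\alpha[\ett_{B_n}\xi]\geq2c_2\Q^\alpha(B_n)-2C_1\Q^\alpha\big(B_n\cap O\cap\{W\text{ is not quiet}\}\big).
\]
By \eqref{ekv:bad} and \eqref{ekv:holder}, the right side exceeds a positive constant for all $\alpha\in\mcA$ and all large $n$. Now \eqref{ekv:lin} gives $\liminf_n\mcG_n(F(\bu'_n))>V_k$. This is impossible, since $\bu_n'$ is a $k$-lottery and $\mcG_n\leq\mcG$.\qed

\begin{rem}
For an example, let $a\equiv0$, $\phi(x)=-\sqrt{1+|x|^2}$, $\psi=\theta\phi$ and $\ell\equiv\delta$, with $0<\theta<\delta$. Let $U$ be the closed unit ball, $A=[-\kappa,\kappa]^d$ and $p\equiv0$. Then, for every $\kappa>0$ and in every dimension, there is a duality gap if and only if $\delta<T+\theta$.
\end{rem}

\begin{rem}
The proof of Theorem~\ref{thm:main} uses the hypothesis $V_{2k}=V_k$ only for lotteries of the form $(\bu_n,\bu_n^h)$. In case (ii) there are thus $u\in\mcU$ and a deterministic $h\in\mcH$ such that a fair coin toss between $u(W)$ and $u(W+h)$ guarantees more than $V_1$. In dimension one, Theorems~\ref{thm:minimax} and~\ref{thm:main} show that $V_1<V_2<V_4<\cdots$ increase to $\bar V$. We have not proved the strict inequalities for $k>1$ in higher dimensions, nor the gap for path-dependent data when $g$ has kinks.
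\end{rem}

\end{document}
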